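# Stack the Windows: Smooth Fourier Integral Operators in Boundedly Many Adaptive-Basis Layers of Subpolynomial Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive-basis layer places spatial windows on both sides of a Fourier multiplier. We ask how many such layers and channels are needed to propagate high-frequency waves on an $N^d$ grid. One layer of bounded norm can require order $N^d$ channels, while butterfly methods use order $\log N$ stages. We prove that, at fixed accuracy, every discrete Fourier integral operator of order zero with smooth nondegenerate phase is approximated in operator norm by a **number of layers depending only on $d$**, with $e^{O(\sqrt{\log N})}$ channels. The layer norms in this construction are polynomial in $N$. A second construction has $O(\log\log N)$ layers. On each frequency band it needs only boundedly many channels, and the product of its layer norms is bounded. Both constructions also represent semi-Lagrangian transport by volume-preserving $C^{1,\gamma}$ maps exactly, and bounded depth with $N^{o(1)}$ channels persists for $C^1$ maps. The windows depend on the operator, and the multipliers use all grid frequencies. The proofs combine a routing scheme on repeatedly squared scales with Behrend's progression-free colourings.

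## 1. Introduction

Transport and wave equations carry fine structure over long distances. In a heterogeneous medium, the destination of a wave packet depends on its position and on its frequency. Their solution operators are therefore far from convolutions, and their rank grows with the resolution.

The Fourier neural operator [1] builds its nonlocal layers from convolutions. Zhao and Aviles-Rivero [2] enlarged these layers through Adaptive Basis Learning (ABLE), which modulates the Fourier modes by learned windows. They showed that the resulting kernels need not be translation invariant. Since the cost of a layer grows with the number of windows, the method is useful for a given equation only if few windows and few layers suffice.

A single layer of bounded norm fails this test for transport. Its kernel has too little energy to be large on many different diagonals. We show that composing layers removes this obstruction much faster than the classical factorizations suggest. Below, *width* is the number of channels and *gain* is the product of the norms of all factors. The accuracy is fixed.

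- **Bounded depth.** A smooth nondegenerate oscillatory matrix has an approximation of depth $O_d(1)$, width $e^{O(\sqrt{\log N})}$ and polynomial gain (Theorem 1a).
- **Bounded gain.** The same matrix has an approximation of depth $O(k)$, width $O(N^{d/2^k})$ and bounded gain. Depth $O(\log\log N)$ thus gives bounded width (Theorem 1b).
- **Equations.** We obtain exact representations of discrete incompressible transport under $C^1$ regularity, and approximations of wave propagators in smooth periodic media at any fixed time (Theorems 3 and 4).
- **Limits.** We prove lower bounds for one layer and for arbitrary permutations (Proposition 3). We do not prove that $\log\log N$ is optimal at bounded width and gain.

## 2. Related Work

**Sums of windowed transforms.** Candès, Demanet and Ying [3] apply a planar Fourier integral operator using order $\sqrt N$ frequency wedges and nonuniform FFTs. Their decomposition goes back to Seeger, Sogge and Stein [4]. Low-rank wave extrapolation [5] uses a short sum of FFTs per time step, but its rank grows with the step measured in wavelengths.

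**Deep factorizations.** Butterfly algorithms [6, 7] use order $\log N$ sparse stages. Merging their stages into $L$ groups gives width $N^{O(1/L)}$, up to logarithmic factors. They motivate architectures such as SwitchNet [8] and Butterfly-Net [9]. The Windowed Fourier Propagator [10] instead exploits locality in frequency. A general $n\times n$ matrix is a product of $2n-1$ circulant and diagonal matrices [11].

**Borrowed tools.** We use the chirp and Cooley–Tukey identities [12, 13] and the factorization of linear maps into lattice shears [14, 15]. The reduction of an oscillatory matrix to a map of phase space is the wave-packet principle [16], in the form of the middle level of a butterfly. The colouring is Behrend's [17], as used by Chandra, Furst and Lipton [18]. Coppersmith and Winograd [19] used progression-free sets to remove unwanted terms from a tensor, and we use them in the same spirit.

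**Scope of the contribution.** The new ingredients are the routing scheme with squared scales and its execution at all scales simultaneously. To our knowledge, neither subpolynomial width at fixed depth nor sublogarithmic depth at bounded width was known for these operators. The improvement concerns spectral layers and channels. It does not lower the butterfly's arithmetic cost.

## 3. Methodology

**Setting.** Let $N\ge4$ be a power of two, $G=\mathbb Z_N^d$, $[m]=\{0,\dots,m-1\}$ and $e(t)=e^{2\pi it}$. Logarithms have base two, and $\mathcal F$ is the unitary discrete Fourier transform (DFT). Fields on $G$ have finitely many complex channels and carry the $\ell^2$ norm.

**Definition 1.** A *network of depth $L$* is an operator
$$
\mathcal N=W_L\,(\mathcal F^{-1}R_L\mathcal F)\,W_{L-1}\cdots(\mathcal F^{-1}R_1\mathcal F)\,W_0 .
$$
The *window* $W_l$ multiplies pointwise by a matrix $W_l(x)$, and $R_l$ multiplies by a matrix $R_l(\xi)$. The *width* is the largest number of channels used. The *gain* is $\prod_l\|W_l\|\prod_l\|R_l\|$.

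The crossing ABLE layer of [2], without activation or mode truncation, is
$$
f\mapsto\sum_{m,m'}\sqrt{p_m}\;\mathcal F^{-1}\Big[R(\xi;m,m')\,\mathcal F(\sqrt{p_{m'}}f)\Big],\qquad \sum_m p_m(x)=1. \tag{1}
$$
With $J$ windows and $M$ channels it is a network of depth one and width $JM$. Conversely:

**Proposition 1.** *A network of depth $L\ge1$ and width $M$ is exactly a composition of $L$ layers (1), each with at most $M$ channels and at most $4M^2+2$ strictly positive windows.* (Proof in A.1.)

### 3.1 Oscillatory matrices in few layers

Let $\phi,b\in C^\infty([0,1]^{2d})$, with $\phi$ real and
$$
\det\partial_x\partial_\eta\phi(x,\eta)\ne0\quad\text{on }[0,1]^{2d}.
$$
For a power of four $\lambda\le N$, define
$$
K(x,\xi)=N^{-d/2}\,b\Big(\frac xN,\frac\xi\lambda\Big)\,e\Big(\lambda\phi\Big(\frac xN,\frac\xi\lambda\Big)\Big),\qquad x\in[N]^d,\ \xi\in[\lambda]^d, \tag{2}
$$
and set the other columns to zero. Then $K\mathcal F$ is a discrete Fourier integral operator on one frequency band.

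**Theorem 1 (Depth and width).** *There is $L_d$, depending only on $d$, with the following property. For every $\delta>0$ there is $C$ such that, for all $N$, $\lambda$ and $0<\varepsilon<1$, the bound $\|K-\mathcal N\|\le\varepsilon$ is achieved by networks of both of these kinds:*

*(a) depth at most $L_d$, width at most $C\varepsilon^{-\delta}e^{C\sqrt{\log N}}$ and gain at most $CN^{dL_d}$;*

*(b) for any integer $k\ge1$, depth at most $L_dk$, width at most $C\varepsilon^{-\delta}N^{d/2^k}$ and gain at most $C$.*

*The constant $C$ depends only on $d$, $\delta$, bounds on finitely many derivatives of $\phi$ and $b$, and a lower bound on the modulus of the determinant.* (Proof in A.5.)

With $k=\lceil\log\log N\rceil$, the width in (b) is at most $2^dC\varepsilon^{-\delta}$. That network is a fixed constant times a product of contractions.

### 3.2 Routing on squared scales

After local Fourier transforms, the main task is to move coefficients along a volume-preserving map of phase space. We isolate this task.

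A *register* is a block of consecutive binary digits in one coordinate of a site of $G$. Its *size* is the number of values it can hold. A *configuration* is a map $P$ from a finite set of *items* to $G$. To store it, give different channels to items on the same site. A network *routes* $P$ to $P'$ if it sends the unit vector of each item under $P$ to that item's unit vector under $P'$.

Fix $D$ disjoint registers of size $n$, and identify $\mathbb Z_n^D$ with the sites whose other digits vanish. Take powers of two $m_0\le\dots\le m_k=n$, with $k\ge1$, and put $r_j=m_j/m_{j-1}$. Let $y,y'$ map the items to $\mathbb Z^D$. A *level-$j$ cell* consists of all items sharing a value of
$$
y^{(j)}=\lfloor m_jy/n\rfloor .
$$
We make two assumptions, with a constant $\Lambda$.

**(H1)** We have $|y|,|y'|\le\Lambda n$, the map $y$ is at most $\Lambda$-to-one, and $|y(i)-y(i')|\le\Lambda(|y'(i)-y'(i')|+1)$ for all items $i,i'$.

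**(H2)** For $1\le j\le k$ and every level-$(j-1)$ cell $Q$, there are $A_Q\in SL_D(\mathbb R)$ with $\|A_Q\|\le\Lambda$ and $b_Q\in\mathbb R^D$ such that
$$
|y'-A_Qy-b_Q|\le\Lambda n/m_j\quad\text{on }Q.
$$

**Theorem 2 (Exact routing).** *Under (H1) and (H2), $y\bmod n$ can be routed to $y'\bmod n$ with either*

*(a) depth at most $L'_D$, width at most $Cm_0^D\exp\big(C\sum_j\sqrt{\log 2r_j}\big)$ and gain at most $N^{dL'_D}$; or*

*(b) depth at most $L'_Dk$, width at most $Cm_0^D$ and gain one.*

*Here $L'_D$ depends only on $D$, and $C$ only on $D$ and $\Lambda$.* (Proof in A.4.)

A $C^2$ map is affine to accuracy $O(m^{-2})$ on a cube of side $1/m$. For such maps we can take $m_j=m_{j-1}^2$, so each stage of (b) doubles the number of correctly routed digits.

### 3.3 All scales at once

The stages appear to be sequential, because the motion of each block of digits depends on all coarser digits. A convolution, however, sees the displacement of an item. We arrange that this displacement reveals those digits.

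**Proposition 2 (Triangular maps in one layer).** *Fix disjoint registers of sizes $r_1,\dots,r_T$, and give all other digits fixed values. Let $w,w'$ map the items to $\mathbb Z^T$, with $w$ injective, $|w_t|,|w'_t|\le\Lambda r_t$, and*
$$
w'_t=-w_t+g_t(w_1,\dots,w_{t-1}) \tag{3}
$$
*for arbitrary integer-valued functions $g_t$. Then $(w_t\bmod r_t)_t$ can be routed to $(w'_t\bmod r_t)_t$ with depth one, gain at most $N^d$ and width at most $\exp\big(C_\Lambda\sum_t\sqrt{\log2r_t}\big)$.* (Proof in A.3.)

The minus sign in (3) turns every unwanted interaction into a three-term arithmetic progression. A colouring without such progressions removes them all.

### 3.4 Limits of the model

**Proposition 3.**

*(i) Let $\chi$ be a $C^1$ diffeomorphism of $\mathbb T^d$ such that $\nabla\chi-I$ is invertible somewhere. If a network of depth one, width $M$ and gain $B$ is within $1/2$ of $f\mapsto f(\lfloor N\chi(\cdot/N)\rfloor)$, then $MB^2\ge c_\chi N^d$.*

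*(ii) If every permutation matrix of $G$ is within $1/2$ of a network of depth at most $L$, width at most $M$ and gain at most $B$, where $L,B\ge1$, then $LM^2\log(2BL)\ge c\log N$.*

*(iii) Let $d=2$, $\lambda=N$, $b=1$ and $\phi=x\cdot\eta+x_2\eta_1$. If (2) is exactly a network of depth one and width $M$, of any gain, then $N\times N$ matrix multiplication has tensor rank at most $M^2N^2$.* (Proof in A.7.)

Part (ii) shows that doubly logarithmic depth at bounded width and gain requires some structure. By (iii), exact one-layer representations of width $N^{o(1)}$ for all matrices (2) would imply that the exponent of matrix multiplication is two.

## 4. Consequences for Transport and Wave Equations

**Incompressible transport.** Let $\chi$ be a $C^1$ diffeomorphism of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $\det\nabla\chi=1$. Fix a stencil radius $\rho$ and weights $|h_\zeta(x)|\le1$. The semi-Lagrangian operator is
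$$
(S_Nf)(x)=\sum_{|\zeta|_\infty\le\rho}h_\zeta(x)\,f\big(\lfloor N\chi(x/N)\rfloor+\zeta\big).
$$

**Theorem 3 (Transport).** *The operator $S_N$ is exactly a network of each of these kinds:*

*(a) depth bounded in terms of $d$, width $N^{o(1)}$ and gain $N^{O(1)}$;*

*(b) depth $o(\log N)$, bounded width and bounded gain.*

*If $\chi\in C^{1,\gamma}$ with $0<\gamma\le1$, the width in (a) is $e^{O(\sqrt{\log N})}$ and the depth in (b) is $O(\log\log N)$. The asymptotic bounds depend on $\chi$ and $\rho$.* (Proof in A.6.)

**Waves.** Let $\Phi$ be real and smooth on $[0,1]^d\times(\mathbb R^d\setminus0)$, homogeneous of degree one in $\xi$, with $\det\partial_x\partial_\xi\Phi\ne0$. Set $\Phi(x,0)=0$. Let $a$ satisfy $|\partial_x^\mu\partial_\xi^\nu a|\le C_{\mu\nu}(1+|\xi|)^{-|\nu|}$. With $\Omega_N=\mathbb Z^d\cap[-N/2,N/2)^d$, put
$$
(T_Nf)(x)=N^{-d/2}\sum_{\xi\in\Omega_N}a(x/N,\xi)\,e(\Phi(x/N,\xi))\,\mathcal Ff(\xi). \tag{4}
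$$
For a smooth positive speed $c$ on $\mathbb T^d$, let $U(t)=\exp\big(it\sqrt{-\nabla\cdot c^2\nabla}\big)$. Write $\mathsf Sf=N^{-d/2}(f(x/N))_{x\in G}$ for sampling.

**Theorem 4 (Fourier integral operators and waves).**

*(i) Theorem 1 holds for $T_N$, after enlarging $L_d$ and multiplying the width bounds by $\log^2N$ and the gain bounds by $\log N$.*

*(ii) Fix $c$, $t$, $\sigma>d/2$ and $\delta>0$. For $0<\varepsilon<1$ there are networks satisfying*
$$
\|\mathcal N\mathsf Sf-\mathsf SU(t)f\|\le\varepsilon\|\mathsf Sf\|+CN^{-\sigma}\|f\|_{H^\sigma}\qquad(f\in H^\sigma).
$$
*One has depth at most $C$, width at most $C\varepsilon^{-\delta}e^{C\sqrt{\log N}}$ and gain at most $N^C$. Another has depth at most $C\log\log N$, width at most $C\varepsilon^{-\delta}\log^2N$ and gain at most $C(\log N)^C$. Here $C$ does not depend on $N$, $\varepsilon$ or $f$.* (Proof in A.6.)

**Comparison.** For one frequency band and fixed accuracy, the bounds are as follows.

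| Construction | Depth | Width | Gain |
|---|---|---|---|
| Butterfly with merged stages | $L$ | $N^{O(1/L)}$, up to logarithms | not compared |
| Theorem 1(b) | $O(k)$ | $O(N^{d/2^k})$ | $O(1)$ |
| Theorem 1(b) | $O(\log\log N)$ | $O(1)$ | $O(1)$ |
| Theorem 1(a) | $O(1)$ | $e^{O(\sqrt{\log N})}$ | $N^{O(1)}$ |

## 5. Conclusion

Stacked adaptive-basis layers represent smooth high-frequency propagation with few windows. A bounded number of layers gives subpolynomial width if polynomial gain is allowed. On a frequency band, doubly logarithmic depth gives bounded width and bounded gain. It remains open whether bounded depth, bounded gain and width $N^{o(1)}$ can hold together.

## Appendix A. Theorems and Proofs

**Notation.** Floors and residues of vectors are taken coordinatewise. Constants $C$ may change from line to line, with the dependence allowed by the statement being proved.

**Order of the arguments.** Sections A.1 and A.2 provide elementary operations. Section A.3 proves the colouring result, and A.4 proves the routing theorem. Sections A.5 and A.6 apply it. Section A.7 is independent.

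### A.1 Operations on networks

Networks can be padded with identity layers and rescaled into their gain times a product of contractions. This gives four rules.

- Taking the adjoint preserves depth, width and gain.
- Under composition, depths add, gains multiply and the width is the maximum.
- Under direct sums, widths add, while depth and gain are the maxima.
- Under sums, widths and gains add and the depth is the maximum. For this, place the direct sum of the normalized networks between the column window $(\sqrt{B_i})_i$ and its transpose, where $B_i$ are the gains.

Two ways of storing the same configuration differ by a window of partial permutation matrices, which has norm at most one. Hence routings compose. Groups of items may be routed separately by a direct sum.

*Proof of Proposition 1.* Consider one layer $W'\mathcal F^{-1}R\mathcal FW$, scaled so that the entries of $W$ and $W'$ have modulus at most one. Let $q_1,\dots,q_J$ list the constant $1$ and the functions $2+\operatorname{Re}u$ and $2+\operatorname{Im}u$, where $u$ runs over these entries. Then $J\le4M^2+1$ and $1\le q_m\le3$.

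Set $p_m=q_m^2/(10J)$ and $p_0=1-\sum_{m\ge1}p_m>0$. There are constant matrices with $W=\sum\sqrt{p_m}A_m$ and $W'=\sum\sqrt{p_m}A'_m$. Take $R(\xi;m,m')=A'_mR(\xi)A_{m'}$. ∎

### A.2 Operations on registers

A *controlled shift* cyclically adds to one register an arbitrary integer function of the other digits. It is a permutation of $G$.

**Lemma 1.** *Each of the following is a one-channel network of gain one and depth at most six: a controlled shift; the DFT of a register, or its inverse; the exchange of a register with the block of all digits above it.*

*Proof.* For even $q$, the function $z\mapsto e(z^2/2q)$ has period $q$, and
$$
e(-x\xi/q)=e(-\xi^2/2q)\,e((\xi-x)^2/2q)\,e(-x^2/2q). \tag{5}
$$
Thus the DFT of size $q$ is a unitary circulant between two unitary diagonals. If a register contains the top digit, a circulant on it is a convolution on $G$ supported on a subgroup. The DFT of such a register therefore has depth one. Registers of size one need no operation.

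Now let a register hold $x_1\in[q]$, and let the digits above it hold $x_2\in[r]$. Write $F_1,F_2,F_{12}$ for the DFTs in $x_1$, in $x_2$ and in $x_1+qx_2$. Since
$$
\frac{(x_1+qx_2)(\xi_2+r\xi_1)}{qr}\equiv\frac{x_1\xi_1}q+\frac{x_1\xi_2}{qr}+\frac{x_2\xi_2}r\pmod1,
$$
we have $F_{12}=\Sigma F_1EF_2$. Here $E$ is a unitary diagonal, and $\Sigma$ is the exchange $\xi_1+q\xi_2\mapsto\xi_2+r\xi_1$. Hence
$$
V:=\Sigma F_1=F_{12}F_2^{-1}E^{-1}
$$
has depth two.

For any unitary diagonal $E'$, the operator $F_1^{-1}E'F_1=V^{-1}(\Sigma E'\Sigma^{-1})V$ has depth four. This covers controlled shifts and all unitary circulants in $x_1$. By (5), $F_1$ has depth four. Finally, $\Sigma=VF_1^{-1}$ has depth six. ∎

Giving each group its own channel yields the following rule.

**(★)** Suppose the items split into $M$ groups. On each group let $P$ be injective, and let $P'$ arise from $P$ by at most $h$ controlled shifts. Then $P$ can be routed to $P'$ with depth $6h$, width $M$ and gain one.

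### A.3 Proof of Proposition 2

**Behrend's colouring.** An interval of $R\ge2$ integers has a colouring with $e^{O(\sqrt{\log R})}$ colours in which $u+v=2w$, for integers of one colour, forces $u=v=w$.

To see this, translate the interval to $[R]$ and use $h=\lceil\sqrt{\log R}\rceil$ digits in base $2^h$. Record the leading bit of every digit and the sum of the squared digits. This takes at most $h8^h$ colours. If $u+v=2w$ within a colour, each digit combination $u_i+v_i-2w_i$ has modulus less than $2^h$. Reading from the lowest digit upwards, they all vanish. The digit vectors lie on one sphere and one is the midpoint of the others, so they coincide.

**Colouring the items.** For every $t$, record
$$
\lfloor2w_t/r_t\rfloor,\qquad\lfloor2w'_t/r_t\rfloor,\qquad\text{the Behrend colour of }w_t .
$$
The number of combined colours obeys the asserted width bound. Let $P,P'$ be the two configurations. We claim that, for items $i,j,l$ of one colour,
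$$
P(i)+\big(P'(j)-P(j)\big)=P'(l)\ \text{ in }G\quad\Longrightarrow\quad i=j=l. \tag{6}
$$

Put
$$
\Delta_t=\big(w_t(i)-w_t(j)\big)-\big(w'_t(l)-w'_t(j)\big).
$$
The colouring gives $|\Delta_t|<r_t$. It also makes $\lfloor w_t/r_t\rfloor$ and $\lfloor w'_t/r_t\rfloor$ constant on the class, so differences of residues equal differences of integers. The hypothesis of (6) therefore says that, in each coordinate of $G$, the $\Delta_t$ weighted by the place values of their registers sum to zero modulo $N$. Reading from the lowest register upwards gives $r_t\mid\Delta_t$, and hence $\Delta_t=0$, for every $t$.

Suppose $t$ is the first index at which $w_t(i),w_t(j),w_t(l)$ are not all equal. Then $g_t$ has the same value at $j$ and $l$. By (3), the equation $\Delta_t=0$ becomes
$$
w_t(i)+w_t(l)=2w_t(j).
$$
This contradicts the Behrend colouring. So $w(i)=w(j)=w(l)$, and injectivity of $w$ proves (6). In particular, $P$ and $P'$ are injective on each class.

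**The layer.** Give each class $\mathcal C$ one channel. Convolve that channel with the indicator of $\{P'(j)-P(j):j\in\mathcal C\}$, then multiply by the indicator of $P'(\mathcal C)$. By (6), the unit vector at $P(i)$ becomes exactly the unit vector at $P'(i)$. The windows have norm at most one, and the multiplier has norm at most $N^d$. ∎

### A.4 Proof of Theorem 2

**Step 1: lattice shears.** Each $A_Q$ factors as $E_s\cdots E_1$, where $E_h$ adds $\tau_{Q,h}$ times coordinate $b_h$ to coordinate $a_h\ne b_h$. We can arrange that $|\tau_{Q,h}|\le C$, with $s$ and the pairs $(a_h,b_h)$ depending only on $D$.

Indeed, $A_Q^{-1}$ is bounded, so the first column of $A_Q$ has an entry bounded away from zero. At most two bounded row shears make its first entry equal to one. Clear the first row and column by bounded shears, and use induction. Inserting shears with coefficient zero fixes the order of the pairs.

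Let $\widetilde E_h$ add the integer part of the same quantity. It is a bijection of $\mathbb Z^D$. The product $\widetilde A_Q=\widetilde E_s\cdots\widetilde E_1$ satisfies $|\widetilde A_Qw-A_Qw|\le C$ for all $w\in\mathbb Z^D$.

**Step 2: approximate targets.** Write $y^{(j)}=r_jy^{(j-1)}+y_j$, with $y_j\in[r_j]^D$. We construct integer vectors $z^{(j)}$, depending only on $y^{(j)}$, such that
$$
|z^{(j)}-m_jy'/n|\le C. \tag{7}
$$
By (H2), $y'$ varies by at most $Cn/m_0$ on a level-$0$ cell. So $z^{(0)}$ can be obtained by rounding at one item of the cell.

For $j\ge1$, on a level-$(j-1)$ cell $Q$, (H2) gives
$$
m_jy'/n=A_Qy_j+\big(r_jA_Qy^{(j-1)}+m_jb_Q/n\big)+O(1).
$$
The bracket is constant on $Q$. Define $z^{(j)}$ as $\widetilde A_Qy_j$ plus the integer part of the bracket. This proves (7), with no accumulation of error in $j$. Consequently
$$
z_j:=z^{(j)}-r_jz^{(j-1)}=\widetilde A_Qy_j+c_Q,\qquad |z_j|\le Cr_j,
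$$
where $c_Q\in\mathbb Z^D$ depends only on $Q$. Set
$$
w_j^0=y_j,\qquad w_j^h=\widetilde E_hw_j^{h-1}\ \ (1\le h\le s),\qquad w_j^{s+1}=z_j.
$$
All these vectors have norm at most $Cr_j$. For fixed $Q$, each determines $y_j$.

We also need the following fact:
$$
z^{(j)}\bmod m_j\ \text{ leaves at most }C\text{ possibilities for }y^{(j)}. \tag{8}
$$
Since $|z^{(j)}|\le Cm_j$, the residue leaves boundedly many values of $z^{(j)}$. By (7), each confines $y'$ to a ball of radius $Cn/m_j$. By (H1), the same holds for $y$. This proves (8).

**Step 3: one scale at a time.** Define configurations in $\mathbb Z_n^D$ by
$$
P_j=(n/m_j)z^{(j)}+\big(y\bmod n/m_j\big).
$$
In every grouping below, we also separate items having the same $y$, at the cost of a factor at most $\Lambda$.

To route $y$ to $P_0$, group by $y^{(0)}$. There are at most $Cm_0^D$ groups, and each needs a constant translation. Apply (★).

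To route $P_{j-1}$ to $P_j$, divide each of the $D$ registers into three parts. The upper parts hold $z^{(j-1)}\bmod m_{j-1}$, the middle parts hold $y_j$, and the lower parts hold the remaining digits of $y$. By (8), we can form at most $C$ groups such that within each group:

- the upper parts determine $y^{(j-1)}$, and hence $Q$;
- each overflow $\lfloor w_j^h/r_j\rfloor$, $0\le h\le s+1$, is constant.

On such a group $P_{j-1}$ is injective, and $w_j^h\bmod r_j$ determines $w_j^h$. Each $\widetilde E_h$ is therefore one controlled shift of a middle register. Adding $c_Q$ takes $D$ more controlled shifts. Adding the constant overflow $\lfloor z_j/r_j\rfloor$ to the upper registers takes another $D$. The upper and middle parts now hold $z^{(j)}\bmod m_j$, so we have reached $P_j$.

Finally, $P_k=z^{(k)}$ has bounded multiplicity by (8), and $y'-z^{(k)}$ is bounded by (7). One more application of (★) reaches $y'$. Channels are reassigned between stages, so the width does not accumulate. This proves (b).

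**Step 4: all scales together.** Group by $y^{(0)}$, again separating items with equal $y$. In each group, leave the digits holding $y^{(0)}\bmod m_0$ fixed. For $h=0,\dots,s+1$, consider the configuration whose level-$j$ digits hold $w_j^h\bmod r_j$, for all $j\ge1$. For $h=0$ this is the initial configuration.

By induction on $j$, the vectors $w_1^h,\dots,w_{j-1}^h$ determine $y^{(j-1)}$, and hence $Q$. The full list $w^h$ determines the item. Order its scalar coordinates by increasing level. For the step from $h-1$ to $h\le s$, put coordinate $a_h$ last within each level. Every step, including the final translation, then has the form
$$
(w^h)_t=(w^{h-1})_t+g_t\big((w^{h-1})_1,\dots,(w^{h-1})_{t-1}\big).
$$
Both $w^{h-1}\mapsto-w^h$ and $-w^h\mapsto w^h$ have the form (3). Proposition 2 performs all the steps in $2(s+1)$ layers, with width $\exp(C\sum_j\sqrt{\log2r_j})$ per group.

The current position and the target are
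$$
\frac n{m_0}y^{(0)}+\sum_j\frac n{m_j}(z_j\bmod r_j)
\qquad\text{and}\qquad
y'=\frac n{m_0}z^{(0)}+\sum_j\frac n{m_j}z_j+O(1).
$$
Subdivide each group according to all overflows $\lfloor z_j/r_j\rfloor$ and the value of $y'-z^{(k)}$. This gives at most $C^{k+1}$ subgroups, which is within the width bound. On each, the current configuration is injective and the remaining displacement is constant. Rule (★) finishes the proof of (a). ∎

### A.5 Proof of Theorem 1

**Step 1: local expansion.** Let $n=\sqrt\lambda$. Write
$$
x=(N/n)\alpha+u,\qquad\xi=n\beta+v,\qquad \alpha,\beta,v\in[n]^d,\quad u\in[N/n]^d.
$$
Put $\bar u=nu/N$, $\bar v=v/n$ and $\theta=(\alpha,\beta)/n$, and define
$$
\kappa_{\alpha\beta}=\lfloor n\nabla_x\phi(\theta)\rfloor,\qquad
\ell_{\alpha\beta}=\lfloor n\nabla_\eta\phi(\theta)\rfloor .
$$
By Taylor's formula, the function
$$
n^2\big[\phi(\theta+(\bar u,\bar v)/n)-\phi(\theta)\big]-\kappa_{\alpha\beta}\cdot\bar u-\ell_{\alpha\beta}\cdot\bar v
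$$
has derivatives of every order bounded on $[0,1]^{2d}$, uniformly in $n,\alpha,\beta$. Hence
$$
K(x,\xi)=N^{-d/2}e(\kappa_{\alpha\beta}\cdot\bar u)\,e(\ell_{\alpha\beta}\cdot\bar v)\,H_{\alpha\beta}(\bar u,\bar v)
$$
with uniformly smooth $H_{\alpha\beta}$. Extend these functions smoothly with period two and expand:
$$
H_{\alpha\beta}=\sum_{\mu,\nu\in\mathbb Z^d}c^{\mu\nu}_{\alpha\beta}\,e(\mu\cdot\bar u/2)\,e(\nu\cdot\bar v/2).
$$
For every $p$,
$$
\omega_{\mu\nu}:=\max_{\alpha,\beta}|c_{\alpha\beta}^{\mu\nu}|\le C_p(1+|\mu|+|\nu|)^{-p}.
$$
Let $K=\sum K^{\mu\nu}$ be the corresponding decomposition.

**Step 2: the routing problem.** Take the pairs $(\alpha,\beta)$ as items, with $D=2d$ and
$$
y=(\ell_{\alpha\beta},\beta),\qquad y'=(-\kappa_{\alpha\beta},\alpha).
$$
Then $y=n\Theta(\theta)+O(1)$ and $y'=n\Theta'(\theta)+O(1)$, where
$$
\Theta(x,\eta)=(\nabla_\eta\phi,\eta),\qquad\Theta'(x,\eta)=(-\nabla_x\phi,x).
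$$
Both maps have Jacobian determinant $\det\partial_x\partial_\eta\phi$. Split $[0,1]^{2d}$ into boundedly many cubes on which both are uniformly bi-Lipschitz, and treat the items of each cube separately. Then (H1) holds, and both $y\bmod n$ and $y'\bmod n$ have bounded multiplicity.

In a level-$(j-1)$ cell $Q$, choose one item with parameter $\theta_Q$. All its items satisfy $|\theta-\theta_Q|\le C/m_{j-1}$. Put
$$
A_Q=\nabla\Theta'(\theta_Q)\,\nabla\Theta(\theta_Q)^{-1}\in SL_D(\mathbb R).
$$
Taylor's formula gives $y'=A_Qy+b_Q+O(n/m_{j-1}^2+1)$ on $Q$. Thus (H2) holds whenever $m_j\le m_{j-1}^2$.

Choose
$$
m_0=2^{\lceil2^{-k}\log n\rceil},\qquad m_j=\min(n,m_0^{2^j}).
$$
Then $m_k=n$ and $m_0^D\le2^DN^{d/2^k}$. For (b), use Theorem 2(b). For (a), take $k=\lceil\log\log N\rceil$ and use Theorem 2(a). In that case $m_0\le2$, and
$$
\sum_j\sqrt{\log2r_j}\le C\sum_{j\le k}2^{j/2}\le C\sqrt{\log N}.
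$$

**Step 3: one term.** The following operations compute $K^{\mu\nu}$ exactly.

1. Restrict the input to $[\lambda]^d$ and multiply by $e(\nu\cdot\bar v/2)$. Apply the inverse DFT in the registers holding $v$.
2. Copy the value at $(\ell_{\alpha\beta}\bmod n,\beta)$ to the item $(\alpha,\beta)$, multiplied by $c_{\alpha\beta}^{\mu\nu}$. This is a window of norm at most $C\omega_{\mu\nu}$.
3. Route each item to $(-\kappa_{\alpha\beta}\bmod n,\alpha)$.
4. In each coordinate, exchange the register holding $\alpha$ with the zero digits above it. Then add $n\lfloor-\kappa_{\alpha\beta}/n\rfloor$ to the registers of size $N/n$ below $\alpha$. This vector takes boundedly many values, so (★) applies. Those registers now hold $-\kappa_{\alpha\beta}\bmod N/n$.
5. Sum the items on each site, using a window of bounded norm. Apply the DFT in the registers of size $N/n$, and multiply by $e(\mu\cdot\bar u/2)$.

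The two transforms contribute $n^{-d/2}e(\ell_{\alpha\beta}\cdot\bar v)$ and $(n/N)^{d/2}e(\kappa_{\alpha\beta}\cdot\bar u)$, as required. By Lemma 1, the operations other than routing have depth $O_d(1)$, bounded width and total gain at most $C\omega_{\mu\nu}$. Using the routing of gain one shows in particular that $\|K^{\mu\nu}\|\le C\omega_{\mu\nu}$.

**Step 4: summation.** Keep the terms with $|\mu|+|\nu|\le J$. The error is at most $C_pJ^{2d-p}$. With $p$ large and $J=C\varepsilon^{-\delta/(2d)}$, this is at most $\varepsilon$, and at most $C\varepsilon^{-\delta}$ terms remain. Since $\sum\omega_{\mu\nu}\le C$, the sum rule of A.1 gives the stated width and gain. ∎

### A.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Lift $\chi$ to a bi-Lipschitz map of $\mathbb R^d$. Take items $(x,\zeta)$, with
$$
n=N,\qquad D=d,\qquad y=x\in[N]^d,\qquad y'=\lfloor N\chi(x/N)\rfloor+\zeta.
$$
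Then (H1) holds. The adjoint $S_N^*$ copies values to items with weights $\overline{h_\zeta(x)}$, routes them, and sums on each site. Copying and summing are windows of bounded norm, so it suffices to route.

Let $\omega>0$ be a nondecreasing modulus of continuity for $\nabla\chi$, up to a constant factor. Start with $m_0=1$. Until $m_j=N$, let $r_j$ be the largest power of two not exceeding
$$
\min\Big\{N/m_{j-1},\ \max\big(2,\,1/\omega(1/m_{j-1})\big)\Big\}.
$$
On a level-$(j-1)$ cell, the error of affine approximation is at most
$$
CN\omega(1/m_{j-1})/m_{j-1}+C\le CN/m_j .
$$
So (H2) holds. Apart from the last step, the ratios $r_j$ follow a fixed sequence tending to infinity. Therefore $k=o(\log N)$, and
$$
\sum_j\sqrt{\log2r_j}\le\sqrt{k(k+\log N)}=o(\log N).
$$
Theorem 2 gives both assertions for $C^1$ maps.

If $\omega(t)=t^\gamma$, then for $j<k$,
$$
\log r_j\ge\max(1,\gamma\log m_{j-1}-1)\ge\tfrac\gamma2\log m_{j-1}.
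$$
Thus $\log m_j$ grows geometrically. It follows that $k=O(\log\log N)$ and that the sum above is $O(\sqrt{\log N})$. ∎

*Proof of Theorem 4(i).* We may assume $\delta\le1$. Each of the $2^d$ frequencies in $\{-1,0\}^d$ contributes one multiplier followed by one window. The other frequencies are covered by $O(\log N)$ disjoint cubes
$$
\lambda(\zeta+[0,1)^d),\qquad\lambda=4^j\le N,\qquad\zeta\in\{-4,\dots,3\}^d\setminus\{-1,0\}^d.
$$
A modulation, a DFT and a mask place the coefficients from the intersection of such a cube with $\Omega_N$ on $[\lambda]^d$. Its contribution to (4) is then given by (2), with
$$
\phi(x,\eta)=\Phi(x,\zeta+\eta),\qquad b(x,\eta)=a(x,\lambda(\zeta+\eta)).
$$
These functions satisfy the hypotheses of Theorem 1 uniformly in $\lambda$. Approximate each contribution to accuracy $\varepsilon/(C\log N)$ and add the networks. ∎

*Proof of Theorem 4(ii).* We use the short-time parametrix [20; see 21 for its periodic form]. There is $t_0>0$ such that, for $|\tau|\le t_0$ and $\xi\in\mathbb Z^d$, the operator $U(\tau)$ sends $e(x\cdot\xi)$ to $a_\tau(x,\xi)e(\Phi_\tau(x,\xi))$, with $a_\tau,\Phi_\tau$ as in (4). The rapidly decreasing remainder is absorbed into $a_\tau$ by smooth interpolation in $\xi$.

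Let $\mathsf I$ be the inverse of $\mathsf S$ on trigonometric polynomials with frequencies in $\Omega_N$. Choose an integer $m\ge1$ with $|t|/m\le t_0$, and put $\tau=t/m$. Then $T=\mathsf SU(\tau)\mathsf I$ has the form (4).

Write $\|g\|_*=\|g\|_{L^2}+N^{-\sigma}\|g\|_{H^\sigma}$. The standard sampling and interpolation inequalities for $\sigma>d/2$ are
$$
\|\mathsf Sg\|\le C\|g\|_*,\qquad\|\mathsf Iv\|_*\le C\|v\|,\qquad\|\mathsf I\mathsf Sg-g\|_*\le CN^{-\sigma}\|g\|_{H^\sigma}.
$$
Since $U$ is bounded on $L^2$ and on $H^\sigma$, we have $\|T\|\le C$. Moreover,
$$
T^m\mathsf Sf-\mathsf SU(t)f=\sum_{j=0}^{m-1}T^{m-1-j}\,\mathsf SU(\tau)(\mathsf I\mathsf S-1)U(j\tau)f
$$
has norm at most $CN^{-\sigma}\|f\|_{H^\sigma}$. Approximate $T$ to accuracy $\varepsilon/C$ by part (i), and compose $m$ copies. ∎

### A.7 Proof of Proposition 3

(i) Normalize both windows to have norm one. The network has entries $W_1(x)r(x-y)W_0(y)$, where $r$ is a matrix convolution kernel. Parseval's identity gives
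$$
\sum_z\max_{x-y=z}|\mathcal N(x,y)|^2\le\sum_z\|r(z)\|_{HS}^2=N^{-d}\sum_\xi\|R(\xi)\|_{HS}^2\le MB^2.
$$
The map $x\mapsto x-\chi(x)$ is bi-Lipschitz near some point. The target therefore has an entry equal to one on at least $cN^d$ different diagonals. The network has an entry of modulus at least $1/2$ on each of them.

(ii) Each network is $B$ times a product of $2L+1$ contractions. Each contraction is specified by $N^d$ matrices of size at most $M$. Approximating the factors to accuracy $1/(8B(2L+1))$ gives a $1/8$-net for all networks, of size at most $(CBL)^{CLM^2N^d}$. Distinct permutation matrices are at distance at least $\sqrt2>5/4$, so they require distinct net points. Compare the size of the net with $(N^d)!$.

(iii) A one-layer kernel is a sum of at most $M^2$ terms $u(x)r(x-y)v(y)$. By (5), the function $e(-x\cdot y/N)\,e(-y_1y_2/N)$ is a single such term. Multiplying $K$ by it shows that $e((x_2-y_2)y_1/N)$ is also a sum of at most $M^2$ such terms.

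Let $X,Z$ be the shift and clock matrices of size $N$, with $ZX=e(1/N)XZ$. The matrices $E_y=X^{y_1}Z^{y_2}$ form a basis, and
$$
\Big(\sum_zg_zE_z\Big)\Big(\sum_yf_yE_y\Big)=\sum_xE_x\sum_ye\big((x_2-y_2)y_1/N\big)\,g_{x-y}f_y .
$$
Matrix multiplication is thus a sum of at most $M^2$ rescaled cyclic convolutions on $\mathbb Z_N^2$. Each has tensor rank at most $N^2$. ∎

## Appendix B. Limitations

These are representation results. The windows are constructed from the operator and vary at the grid scale. We do not show that a small pointwise network can generate them or that training finds them. The multipliers are not truncated to low modes.

The bounded-depth networks can amplify perturbations of their factors polynomially, which corresponds to $O(\log N)$ additional bits of precision. The constants have not been optimized, and no experiments are reported. For the wave equation, the depth bound grows with the propagation time.

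## References

1. Z. Li et al. Fourier neural operator for parametric partial differential equations. ICLR, 2021.
2. X. Zhao and A. I. Aviles-Rivero. Don't fix the basis – learn it: Spectral representation with adaptive basis learning for PDEs. arXiv:2605.10451, 2026.
3. E. Candès, L. Demanet and L. Ying. Fast computation of Fourier integral operators. *SIAM J. Sci. Comput.* 29, 2007.
4. A. Seeger, C. Sogge and E. Stein. Regularity properties of Fourier integral operators. *Ann. of Math.* 134, 1991.
5. S. Fomel, L. Ying and X. Song. Seismic wave extrapolation using lowrank symbol approximation. *Geophys. Prospect.* 61, 2013.
6. E. Michielssen and A. Boag. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. *IEEE Trans. Antennas Propag.* 44, 1996.
7. E. Candès, L. Demanet and L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.* 7, 2009.
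8. Y. Khoo and L. Ying. SwitchNet: A neural network model for forward and inverse scattering problems. *SIAM J. Sci. Comput.* 41, 2019.
9. Y. Li, X. Cheng and J. Lu. Butterfly-Net: Optimal function representation based on convolutional neural networks. *Commun. Comput. Phys.* 28, 2020.
10. Y. Cai et al. Windowed Fourier Propagator: A frequency-local neural operator for wave equations in inhomogeneous media. arXiv:2603.14289, 2026.
11. M. Huhtanen and A. Perämäki. Factoring matrices into the product of circulant and diagonal matrices. *J. Fourier Anal. Appl.* 21, 2015.
12. L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18, 1970.
13. J. Cooley and J. Tukey. An algorithm for the machine calculation of complex Fourier series. *Math. Comp.* 19, 1965.
14. A. Paeth. A fast algorithm for general raster rotation. Graphics Interface, 1986.
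15. M. Unser, P. Thévenaz and L. Yaroslavsky. Convolution-based interpolation for fast, high-quality rotation of images. *IEEE Trans. Image Process.* 4, 1995.
16. A. Córdoba and C. Fefferman. Wave packets and Fourier integral operators. *Comm. Partial Differential Equations* 3, 1978.
17. F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.
18. A. Chandra, M. Furst and R. Lipton. Multi-party protocols. STOC, 1983.
19. D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9, 1990.
20. P. Lax. Asymptotic solutions of oscillatory initial value problems. *Duke Math. J.* 24, 1957.
21. M. Ruzhansky and V. Turunen. Quantization of pseudo-differential operators on the torus. *J. Fourier Anal. Appl.* 16, 2010.
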